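# Sharp Error Bounds for Discrete Bayesian Learning with Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a countable hypothesis class contains the true distribution $\mu$, with prior weight $w_\mu$. The cumulative Hellinger error of marginalization is then at most $\log w_\mu^{-1}$, while that of MAP prediction can be of order $w_\mu^{-1}$. What happens in between, when a learner eliminates improbable hypotheses and marginalizes over the rest? We answer this for every learner that chooses, from a fixed family of masks, one that retains the most posterior mass. Examples are averaging over the $k$ best hypotheses, cold posteriors, and empirical Bayes. We introduce the *elimination potential* $\Phi$, which charges each unit of the complexity of $\mu$ the reciprocal of the retained fraction of the posterior. For every mask family, every prior and every $\mu$, the worst-case cumulative error lies between $\Phi/10$ and $2e\Phi$. This identifies the learners that keep a logarithmic bound, and it gives the order of the error for all $k$ and all temperatures below one. We also show that empirical Bayes is guaranteed to be consistent exactly when its family of priors has a finite Shtarkov sum, and that the same potential governs stochastic model selection from a cold posterior.

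## 1 Introduction

"Keep all theories that agree with the observations." This advice, attributed to Epicurus, is traditionally set against Occam's advice to keep only the simplest one [LV97]. A Bayesian learner follows Epicurus when it marginalizes, and Occam when it uses the maximum a posteriori (MAP) hypothesis. The error guarantees for these two learners are exponentially far apart.

Poland [Pol06] describes Bayesian induction as the elimination of the improbable, and compares three predictors: marginalization, MAP, and stochastic model selection. The first eliminates nothing, and the other two eliminate all hypotheses but one. We take the description literally and ask what it costs to eliminate *some* of the posterior. One formula gives the answer for a large family of learners, up to absolute constants.

### 1.1 Structure and contributions

Our main result is Theorem 2, which gives matching upper and lower bounds for each learner, each prior and each true hypothesis. It requires no assumption on the entropy of the prior, on the number of masks, or on the dependence between observations. Section 2 defines the learners, compares the theorem with earlier guarantees, and states its consequences. Section 3 contains the proofs.

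## 2 Bayesian Learning with Elimination

### 2.1 What is given? Hypotheses, priors, environments

We use the online framework of [Pol06]. Let $\mathcal C$ be a finite or countable class of at least two hypotheses, with prior weights $w_\nu>0$ that sum to one. Each $\nu\in\mathcal C$ assigns to every input $z\in\mathcal Z$ a distribution $\nu(\cdot|z)$ on an observation space $\mathcal X$. Both spaces are standard Borel, and $\nu(x|z)$ denotes a density with respect to a measure dominating all the $\nu(\cdot|z)$.

In round $t$ the learner receives an input $z_t$, which may depend on the history $h_{<t}=(z_1,x_1,\dots,z_{t-1},x_{t-1})$. It predicts a distribution and then observes $x_t\sim\mu(\cdot|z_t)$. Here $\mu\in\mathcal C$ is the *true* hypothesis, and we call the others *false*. The posterior is

$$w_\nu(h_{<t})\propto w_\nu\prod_{i<t}\nu(x_i|z_i).$$

The error of a prediction $p$ is the squared Hellinger distance

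$$\Delta_t^2(\mu,p)=\int\Big(\sqrt{\mu(\cdot|z_t)}-\sqrt p\Big)^2 .$$

We regard $\mathcal C$ as a set of labels. An *environment* consists of the two spaces, the input process, and the distributions attached to the labels, which need not be distinct. The *complexity* of $\mu$ is $\mathcal K=\log w_\mu^{-1}$. Logarithms are natural. The symbol $\asymp$ means equality up to constant factors, which are absolute unless we say otherwise.

### 2.2 What to keep? Masks between marginalization and MAP

A *mask* is a vector $a\in[0,1]^{\mathcal C}$, where $a_\nu$ is the fraction of the weight of $\nu$ that is kept. A *mask family* is a set $\mathcal A$ of masks that is closed under pointwise limits and has $\sup_{a\in\mathcal A}a_\nu=1$ for every $\nu$. For a nonnegative summable vector $y$, put

$$|y|=\sum_\nu y_\nu,\qquad \langle a,y\rangle=\sum_\nu a_\nu y_\nu,\qquad \|y\|=\max_{a\in\mathcal A}\,\langle a,y\rangle .$$

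The maximum exists by compactness and dominated convergence. The function $\|\cdot\|$ is monotone, homogeneous and subadditive, and

$$\max_\nu y_\nu\le\|y\|\le|y|. \tag{1}$$

In each round, the *eliminating learner* chooses a mask $a\in\mathcal A$ that maximizes the retained mass $\langle a,w(h_{<t})\rangle$, and predicts

$$\zeta(x|z_t,h_{<t})=\frac{\sum_\nu a_\nu w_\nu(h_{<t})\,\nu(x|z_t)}{\sum_\nu a_\nu w_\nu(h_{<t})}. \tag{2}$$

Ties may be broken in any measurable way. A hypothesis eliminated in one round may return in the next. The following learners all have this form.

1. **Marginalization.** The only mask is $(1,1,\dots)$, and $\|y\|=|y|$.

2. **Top-$k$ averaging and MAP.** The masks are the indicators of sets with at most $k$ elements. The learner averages over the $k$ most probable hypotheses, as in [THR10]. The case $k=1$ is MAP.

3. **Cold posteriors.** For $1<\beta<\infty$, take all masks with $\sum_\nu a_\nu^{\beta/(\beta-1)}\le1$. By Hölder's inequality and its equality case, $\|\cdot\|$ is the $\ell^\beta$ norm and (2) uses weights proportional to $w_\nu(h_{<t})^\beta$. This is the posterior at temperature $1/\beta$ [WRV+20].

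4. **Empirical Bayes.** The learner has a set $\mathcal F$ of probability vectors on $\mathcal C$. It chooses one of maximal marginal likelihood and marginalizes with that prior. Assume $\bar\pi_\nu=\sup_{\pi\in\mathcal F}\pi_\nu>0$ for all $\nu$, and let $\Sigma=\sum_\nu\bar\pi_\nu$ be the *Shtarkov sum* of $\mathcal F$ [Sht87]. If $\Sigma<\infty$, pointwise limits of members of $\mathcal F$ are probability vectors, and we include them in $\mathcal F$ so that maximizers exist. The learner is then (2) with $w=\bar\pi/\Sigma$ and masks $a_\nu=\pi_\nu/\bar\pi_\nu$.

### 2.3 Performance guarantees for eliminating learners

We study the worst-case cumulative error

$$V=V(\mathcal A,w,\mu)=\sup_{\text{environments}}\ \sum_{t=1}^\infty\mathbf E_\mu\Delta_t^2(\mu,\zeta).$$

The classical guarantees concern the two extreme learners. They are collected in [Pol06, Theorems 1 and 3].

**Theorem 1** ([Sol78], [PH05]) *Marginalization satisfies $V\le\log w_\mu^{-1}$. MAP satisfies $V\le21w_\mu^{-1}$.*

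The closest earlier result between these extremes is due to Cohen, Hutter and Nanda [CHN22]. In their analysis of imitation learning, they extend the method of [PH05] to top-$k$ averaging and bound its cumulative squared error by $O(w_\mu^{-1})$. That bound shows no benefit from keeping more hypotheses.

Call a round a *blunder* if $\mu$ gives some outcome probability one and the learner gives it probability at most $\frac14$. A blunder has $\Delta_t^2\ge1$. Our main result is the following.

**Theorem 2** *For every mask family, every prior and every $\mu\in\mathcal C$,*

$$\tfrac1{10}\,\Phi\ \le\ V\ \le\ 2e\,\Phi, \tag{3}$$

*where $\Phi$ is the elimination potential defined below. Also $V\le2(w_\mu^{-1}-1)$. The lower bound is witnessed by an environment with binary observations in which the expected number of blunders is at least $\Phi/10$.*

To define $\Phi$, consider the weights that arise by lowering false weights:

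$$\mathcal D=\{\tilde w:\ \tilde w_\mu=w_\mu,\ \ 0\le\tilde w_\nu\le w_\nu\text{ for all }\nu\}.$$

For $0\le s\le\mathcal K$, let $\rho(s)$ be the least fraction of the mass that the learner retains, among those $\tilde w\in\mathcal D$ which give $\mu$ complexity $s$ after normalization. The *elimination potential* is the integral of its reciprocal:

$$\rho(s)=\inf\Big\{\frac{\|\tilde w\|}{|\tilde w|}:\ \tilde w\in\mathcal D,\ |\tilde w|=e^sw_\mu\Big\},\qquad \Phi=\int_0^{\mathcal K}\frac{ds}{\rho(s)}. \tag{4}$$

By (1) we have $e^{-s}\le\rho(s)\le1$, and therefore

$$\log w_\mu^{-1}\le\Phi\le w_\mu^{-1}-1. \tag{5}$$

The two orders of magnitude in Theorem 1 are thus the two ends of the range of $\Phi$.

The set $\mathcal D$ comes from [Pol06], where the *entropy potential* $\Pi$ is defined as the supremum of the entropy of $\tilde w/|\tilde w|$ over $\mathcal D$. The bound stated there for stochastic model selection is $O(\Pi\log w_\mu^{-1})$, and it needs a prior of finite entropy. Once the posterior is cooled, entropy drops out, and sampling costs only a constant factor more than averaging.

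**Theorem 3** *Let $1<\beta<\infty$. After seeing the input, let the learner predict with one hypothesis drawn with probability proportional to $w_\nu(h_{<t})^\beta$. Its worst-case expected cumulative error $V^{\rm sel}$ satisfies*

$$\tfrac1{10}\,\Phi\ \le\ V^{\rm sel}\ \le\ \frac{2e\beta}{\beta-1}\,\Phi,$$

*where $\Phi$ is computed with the $\ell^\beta$ norm. The order $1/(\beta-1)$ of the last factor cannot be improved as $\beta\downarrow1$.*

**Remark 4** The upper bounds remain valid if the false hypotheses are semimeasures, that is, have total mass at most one. They therefore cover the universal class with its canonical prior, whose entropy is infinite [Pol06, Example 23].

### 2.4 Implications: logarithmic bounds, truncation, cooling, and fitted priors

A sum of nonnegative errors with finite expectation is almost surely finite. Hence all learners in Theorems 2 and 3 are *almost surely consistent*: $\Delta_t^2\to0$ with probability one.

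We first determine which learners inherit a logarithmic bound. Let $\kappa=\sup_{y\ne0}|y|/\|y\|\in[1,\infty]$. For a finite class and indicator masks, linear programming duality shows that $\kappa$ is the fractional covering number of $\mathcal C$ by the masks.

**Corollary 5** *For every mask family and every $\mu$,*

$$\frac\kappa{20}\ \le\ \sup_w\frac{V(\mathcal A,w,\mu)}{\log w_\mu^{-1}}\ \le\ 2e\kappa .$$

For example, a learner may discard the less probable half of a finite class in every round and still have error $O(\log w_\mu^{-1})$, although the truth may be among the discarded hypotheses. The next result gives the full dependence on how many are kept.

**Corollary 6** *For top-$k$ averaging, uniformly in $k$, $w$ and $\mu$,*

$$V\asymp\log w_\mu^{-1}+\frac1k\sum_{\nu\ne\mu}\log\Big(1+\frac{k\,w_\nu}{w_\mu}\Big).$$

For a uniform prior with $n$ false hypotheses, this is $\log(n+1)+\frac nk\log(k+1)$. If $w_i\propto i^{-2}$ and the truth has index $j$, it is of order $\log(j+1)+j/\sqrt k$. In that case, matching marginalization requires $k$ of order $(j/\log j)^2$, far more than the prior rank of the truth.

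**Corollary 7** *Let $N(\lambda)$ be the number of false hypotheses with $w_\nu>\lambda$. For the cold posterior, uniformly in $\beta$, $w$ and $\mu$,*

$$V\asymp\Phi=\int_0^\infty\frac{N(\lambda)\,d\lambda}{\big(w_\mu^\beta+\sum_{\nu\ne\mu}\min\{w_\nu,\lambda\}^\beta\big)^{1/\beta}}. \tag{6}$$

*In particular:*

*(i) For a uniform prior with $n$ false hypotheses, $V\asymp n^{1-1/\beta}\log(1+n^{1/\beta})$.*

*(ii) For $w_i\propto i^{-\gamma}$ with $\gamma>1$, $V\asymp w_\mu^{-(\beta-1)/(\beta\gamma-1)}$.*

*(iii) For $w_i=2^{-i}$, $V\asymp(\log w_\mu^{-1})^{2-1/\beta}$.*

*In (ii) and (iii), the constants may depend on $\beta$ and $\gamma$.*

So with a polynomially decaying prior, any fixed amount of cooling makes the worst-case error exponential in the complexity of the truth.

**Corollary 8** *Consider empirical Bayes with Shtarkov sum $\Sigma$, and any $\mu\in\mathcal C$.*

*(i) If $\Sigma<\infty$, the learner is almost surely consistent in every environment, and*

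$$\tfrac1{10}\max\{\Sigma-1,\ \Sigma\log\bar\pi_\mu^{-1}\}\ \le\ V\ \le\ 2\Sigma/\bar\pi_\mu .$$

*(ii) If $\Sigma=\infty$, there is a binary environment in which infinitely many blunders occur almost surely. This holds for every learner that uses a prior in $\mathcal F$ whose marginal likelihood is at least half the supremum.*

In case (i), marginalizing with the single prior $\bar\pi/\Sigma$ has error at most $\log\Sigma+\log\bar\pi_\mu^{-1}$. Fitting the prior thus replaces an additive $\log\Sigma$ by a factor of order at least $\Sigma$. Case (ii) already includes the geometric priors $\pi_i=\vartheta(1-\vartheta)^{i-1}$, because the choice $\vartheta=1/i$ gives $\bar\pi_i\ge1/(ei)$.

### 2.5 Discussion

Our upper bounds use the potential method of [Pol06]. The first step builds on an observation of Poland and Hutter [PH05, Lemma 4], that the Bayes mixture minus its largest term is a semimeasure. Extended to masks, it yields a bound of order $w_\mu^{-1}$. The main new step is Lemma 14, which applies this loose bound separately at every scale of the retained mass and thereby makes it sharp. The lower bound uses the fair bets familiar from the equality case of the martingale maximal inequality. It arranges them on a geometric grid with a random offset, a standard device in online algorithms [CK06].

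McLatchie et al. [MFFK24] show that, under posterior concentration, tempering the likelihood has a vanishing effect on an individual prediction. Corollary 7 concerns the accumulated error, on which the temperature has a large effect. Petrone, Rousseau and Scricciolo [PRS14] show that empirical Bayes can be inconsistent on a countable class when its priors can approach every point mass. Corollary 8 gives the exact boundary in the present framework.

Our results have limits. They assume $\mu\in\mathcal C$, and a particular environment may be much easier than the worst one. For i.i.d. data, Proposition 16 shows that the polynomial growth for uniform priors and the linear growth in $\Sigma$ persist, but we do not determine the exact order. We do not claim that the constants in (3) are optimal. Finally, threshold rules such as Occam's window [MR94] are not of the form (2). Example 9 shows that some restriction of this kind is necessary.

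## 3 Technical results

We work with the posterior *odds* $X_\nu=w_\nu(h_{<t})/w_\mu(h_{<t})$, which are almost surely well defined. A *state* is a nonnegative summable vector whose $\mu$-coordinate is $1$. The initial state is $X^0=w/w_\mu$, so $|X^0|=w_\mu^{-1}$. The smallest state is the unit vector $\mathbf e_\mu$, and $\|\mathbf e_\mu\|=1$. Inequalities between states are coordinatewise.

In statements about one round, the history and the input are fixed. We write $X$ for the current state, $X'$ for the next state, and $\mathbf E$ for expectation over $x_t\sim\mu(\cdot|z_t)$. Since $X'_\nu=X_\nu\,\nu(x_t|z_t)/\mu(x_t|z_t)$,

$$\mathbf EX'\le X. \tag{7}$$

For a prediction $p$, the likelihood ratio $L=p(x_t)/\mu(x_t|z_t)$ satisfies

$$\mathbf EL\le1,\qquad\Delta_t^2(\mu,p)\le2\big(1-\mathbf E\sqrt L\big). \tag{8}$$

The second relation is an equality when $p$ has total mass one. Both (7) and (8) also hold for semimeasures. The upper bounds use no other property of the environment, which justifies Remark 4.

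We begin with an example showing that retaining most of the mass does not by itself guarantee a small error. The class is that of [Pol06, Example 11].

**Example 9** Let $\mu$ be a fair coin with $w_\mu=\frac12$. Divide the remaining weight equally among $2^n$ hypotheses indexed by $\{0,1\}^n$. In round $t\le n$, each of these predicts the $t$-th bit of its index with certainty. Before that round, $2^r$ of them survive, where $r=n-t+1$, and each has odds $2^{-r}$.

Suppose that a learner keeps the fewest top hypotheses with total posterior mass at least $\frac34$, breaking ties lexicographically. It keeps $\mu$ and exactly those survivors that predict $0$. So it gives $0$ probability $\frac23$ in each of the $n$ rounds. Its cumulative error is of order $n$, whereas every learner of the form (2) has error at most $2$ by Theorem 2.

The proofs must therefore use the exact maximality of the mask. We first need a one-dimensional inequality. For $\theta>0$, define

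$$\phi_\theta(x)=\begin{cases}x,&0\le x\le\theta,\\ \theta+\frac\theta2\log(x/\theta),&x\ge\theta.\end{cases}$$

This function is concave and nondecreasing, and $x-\phi_\theta(x)$ is nondecreasing as well.

**Lemma 10** *If $L\ge0$ and $\mathbf EL\le1$, then for all $x\ge0$,*

$$\phi_\theta(x)-\mathbf E\phi_\theta(xL)\ \ge\ \theta\,\mathbf 1_{\{x\ge\theta\}}\big(1-\mathbf E\sqrt L\big).$$

**Proof.** By scaling, assume $\theta=1$. For $x<1$, the claim follows from Jensen's inequality and monotonicity. For $x\ge1$, let $F(v)=v$ on $[0,1]$ and $F(v)=1+\log v$ on $[1,\infty)$. Then $F$ is concave and differentiable, and $\phi_1(v^2)\le F(v)$, with equality for $v\ge1$. The tangent to $F$ at $\sqrt x$ gives

$$\phi_1(xL)\le F(\sqrt{xL})\le\phi_1(x)+\sqrt L-1 .$$

Now take expectations. □

**Lemma 11** (Loose bound) *The function $\Psi_\theta(X)=|X|-\|X\|+\phi_\theta(\|X\|)-\phi_\theta(1)$ satisfies $0\le\Psi_\theta(X)\le|X|-1$ and*

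$$\Psi_\theta(X)-\mathbf E\Psi_\theta(X')\ \ge\ \frac\theta2\,\mathbf 1_{\{\|X\|\ge\theta\}}\,\Delta_t^2(\mu,\zeta).$$

**Proof.** Put $M=\|X\|$. The first claim follows from $1\le M\le|X|$ and $0\le\phi_\theta(M)-\phi_\theta(1)\le M-1$.

Let $a$ be the chosen mask, so that $\langle a,X\rangle=M$. The likelihood ratio of $\zeta$ is $L=\langle a,X'\rangle/M$. The mask $a$ is still available in the next round, so $\|X'\|\ge ML$. Since $x-\phi_\theta(x)$ is nondecreasing,

$$\Psi_\theta(X')+\phi_\theta(1)\ \le\ |X'|-ML+\phi_\theta(ML)\ =\ \sum_\nu(1-a_\nu)X'_\nu+\phi_\theta(ML).$$

By (7), the last sum has expectation at most $|X|-M$. Hence

$$\Psi_\theta(X)-\mathbf E\Psi_\theta(X')\ge\phi_\theta(M)-\mathbf E\phi_\theta(ML),$$

and Lemma 10 together with (8) completes the proof. □

For $\theta=1$ the indicator always equals one. Summing over rounds proves the bound $V\le2(w_\mu^{-1}-1)$ of Theorem 2.

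### 3.1 The elimination potential and the upper bounds

For a state $X$ and a number $m\ge1$, let

$$S(X,m)=\sup\{|y|-1:\ y\text{ is a state},\ y\le X,\ \|y\|\le m\}.$$

This is the amount of false mass that can remain while no mask retains more than $m$. Conversely, for $0\le\sigma\le|X^0|-1$, let

$$b(\sigma)=\inf\{\|y\|:\ y\text{ is a state},\ y\le X^0,\ |y|-1=\sigma\}.$$

**Proposition 12** (Characterization of $\Phi$)

$$\Phi=\int_0^{|X^0|-1}\frac{d\sigma}{b(\sigma)}=\int_1^\infty\frac{S(X^0,m)}{m^2}\,dm. \tag{9}$$

**Proof.** Scaling down the false coordinates of a state shows that $b$ is nondecreasing. Since $b(e^s-1)=e^s\rho(s)$, the first equality is the substitution $\sigma=e^s-1$ in (4).

If $b(\sigma)<m$, then $\sigma\le S(X^0,m)$. If $\sigma<S(X^0,m)$, then $b(\sigma)\le m$. So the sets $\{(\sigma,m):b(\sigma)<m\}$ and $\{(\sigma,m):\sigma<S(X^0,m)\}$ differ by a null set. Integrating $m^{-2}$ over them gives the second equality. □

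The odds need not stay below $X^0$, because a false hypothesis can gain weight. The next lemma explains why only states below $X^0$ enter the answer.

**Lemma 13** *For every $m\ge1$, we have $\mathbf ES(X',m)\le S(X,m)$.*

**Proof.** By monotonicity of $\|\cdot\|$, the supremum defining $S$ may be restricted to the countably many states with finite support and rational coordinates. In particular, $S$ is measurable. Fix $\delta>0$ and an enumeration of these states. Let $y'$ be the first one with

$$y'\le X',\qquad\|y'\|\le m,\qquad|y'|-1\ge S(X',m)-\delta .$$

Then $y=\mathbf Ey'$ is a state, and $y\le X$ by (7). Every mask satisfies $\langle a,y\rangle=\mathbf E\langle a,y'\rangle\le m$, so $\|y\|\le m$. Therefore $S(X,m)\ge|y|-1\ge\mathbf ES(X',m)-\delta$. □

**Lemma 14** (From loose to sharp bounds) *Let $\varepsilon_t\ge0$ be an error determined by the history and the current input, and let $c>0$. Suppose that jointly measurable functions $\Psi_\theta(X)$, $\theta>0$, satisfy*

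$$0\le\Psi_\theta(X)\le|X|-1,\qquad\Psi_\theta(X)-\mathbf E\Psi_\theta(X')\ge\frac\theta c\,\mathbf 1_{\{\|X\|\ge\theta\}}\,\varepsilon_t$$

*in every round. Then the potential*

$$\mathcal P(X)=ce\int_1^\infty\min\{S(X,m),\ \Psi_{m/e}(X)\}\,\frac{dm}{m^2}$$

*satisfies $\mathcal P(X)-\mathbf E\mathcal P(X')\ge\varepsilon_t$. Consequently, $\sum_t\mathbf E_\mu\varepsilon_t\le ce\,\Phi$.*

**Proof.** Write $P_m(X)$ for the minimum in the integrand. It is at most $|X|-1$, so $\mathcal P$ is finite. By Lemma 13 and the assumption, for every $m$,

$$\mathbf EP_m(X')\le\min\{\mathbf ES(X',m),\ \mathbf E\Psi_{m/e}(X')\}\le P_m(X).$$

Now let $\|X\|\le m\le e\|X\|$. Then $X$ itself is admissible in the definition of $S(X,m)$. Hence $S(X,m)=|X|-1$ and $P_m(X)=\Psi_{m/e}(X)$. Since also $\|X\|\ge m/e$,

$$P_m(X)-\mathbf EP_m(X')\ \ge\ \Psi_{m/e}(X)-\mathbf E\Psi_{m/e}(X')\ \ge\ \frac m{ce}\,\varepsilon_t .$$

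Integrating over $m$ gives

$$\mathcal P(X)-\mathbf E\mathcal P(X')\ge\varepsilon_t\int_{\|X\|}^{e\|X\|}\frac{dm}m=\varepsilon_t .$$

Sum over rounds, and use $\mathcal P\ge0$ together with $\mathcal P(X^0)\le ce\,\Phi$, which follows from (9). □

Lemmas 11 and 14, with $c=2$, prove the upper bound in (3).

**Proof of the upper bound in Theorem 3.** Here $\|\cdot\|$ is the $\ell^\beta$ norm. Averaged over the draw, the error is

$$\varepsilon_t=\sum_{\nu\ne\mu}\big(X_\nu/\|X\|\big)^\beta\,\Delta_t^2(\mu,\nu).$$

This time, define

$$\Psi_\theta(X)=\sum_{\nu\ne\mu}(\beta-1)\int_0^1v^{\beta-2}\,\phi_{v\theta}(X_\nu)\,dv .$$

Since $0\le\phi_{v\theta}(x)\le x$, we have $0\le\Psi_\theta(X)\le|X|-1$. Applying Lemma 10 and (8) to each hypothesis yields

$$\Psi_\theta(X)-\mathbf E\Psi_\theta(X')\ \ge\ \frac{\theta(\beta-1)}{2\beta}\sum_{\nu\ne\mu}\min\{1,X_\nu/\theta\}^\beta\,\Delta_t^2(\mu,\nu).$$

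When $\|X\|\ge\theta$, the last sum is at least $\varepsilon_t$. So Lemma 14 applies with $c=2\beta/(\beta-1)$.

For sharpness, take the environment of Example 9, where $\Phi\le1$ by (5). With $2^r$ survivors, a false hypothesis is drawn with probability at least $\frac12 2^{-r(\beta-1)}$, and its error is $2-\sqrt2$. As $n\to\infty$, the sum of these products over $1\le r\le n$ tends to $(2-\sqrt2)/(2^\beta-2)$. This is of order $1/(\beta-1)$ as $\beta\downarrow1$. □

### 3.2 Matching lower bounds

A false hypothesis controls the prediction once its odds are several times the norm of the rest of the state. A fair bet can raise them that far, with probability proportional to the stake. In this way one unit of false mass buys about $1/\|X\|$ blunders, which is the rate in the first integral of (9).

Take $\mathcal X=\{0,1\}$, and let the input be the string of past observations. We may then choose the predictions of all hypotheses separately at each history. From a state $X$, we use two kinds of rounds.

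* **Shrinking to a state $Y\le X$.** Set $\nu(0)=Y_\nu/X_\nu$ for all $\nu$, with $0/0=1$. Then $\mu(0)=1$, and the next state is $Y$. For any maximizing mask $a$,
$$\zeta(0)=\frac{\langle a,Y\rangle}{\langle a,X\rangle}\le\frac{\|Y\|}{\|X\|}. \tag{10}$$

* **Betting on a false hypothesis $\nu$.** Given $0\le l<X_\nu<u$, put $p=(X_\nu-l)/(u-l)$. Set $\nu(1)=pu/X_\nu$ and $\nu(0)=(1-p)l/X_\nu$, which sum to one. All other hypotheses, including $\mu$, give the outcome $1$ probability $p$. The odds of $\nu$ become $u$ with probability $p\ge(X_\nu-l)/u$, and $l$ otherwise. The other odds do not change.

**Lemma 15** *Let $\mathbf e_\mu=Y^0\le Y^1\le\dots\le Y^n\le X^0$ be states with finite support. There is a binary environment in which the expected number of blunders is at least*

$$\sum_{j=1}^n\frac{|Y^j|-|Y^{j-1}|}{4\,\|Y^j\|}.$$

**Proof.** First shrink to $Y^n$. For $j=n,\dots,1$, pass from $Y^j$ to $Y^{j-1}$ one coordinate at a time, as follows. If $Y_\nu^{j-1}<Y_\nu^j$, bet on $\nu$ with $l=Y_\nu^{j-1}$ and $u=4\|Y^j\|$. In the following round, shrink the coordinate $\nu$ to $l$.

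The bet is won with probability at least $(Y_\nu^j-Y_\nu^{j-1})/(4\|Y^j\|)$. In that case the state before the shrinking round has norm at least $4\|Y^j\|$ by (1), and the state after it is at most $Y^j$. By (10), that round is a blunder. Now sum over $\nu$ and $j$. □

**Proof of the lower bounds in Theorems 2 and 3.** Let $B$ be the supremum of the expected number of blunders over binary environments. The states that nearly attain $S(X^0,m)$ need not increase with $m$, so we build a chain from them.

Fix $v\in[1,3]$ and $\delta\in(0,1)$, and put $m_j=3^{j-1}v$ for $j\ge1$. Choose states $y^j\le X^0$ with finite support such that

$$\|y^j\|\le m_j,\qquad|y^j|-1\ge(1-\delta)S(X^0,m_j).$$

Let $Y^j$ be the coordinatewise maximum of $y^1,\dots,y^j$. Monotonicity and subadditivity give $\|Y^j\|\le m_1+\dots+m_j\le\frac32m_j$. Put $\sigma_j=|Y^j|-1$ and $\sigma_0=0$. By Lemma 15 and summation by parts,

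$$B\ \ge\ \frac16\sum_{j=1}^n\frac{\sigma_j-\sigma_{j-1}}{m_j}\ \ge\ \frac19\sum_{j=1}^n\frac{\sigma_j}{m_j}\ \ge\ \frac{1-\delta}9\sum_{j=1}^n\frac{S(X^0,m_j)}{m_j}.$$

Let $n\to\infty$ and $\delta\to0$, and integrate against $dv/v$ over $[1,3]$. By (9), this gives $B\log3\ge\Phi/9$. Since $9\log3<10$ and $0<\Phi<\infty$, some environment has at least $\Phi/10$ expected blunders. This completes the proof of Theorem 2.

The squared Hellinger distance is convex in the prediction. Hence the expected error of a draw from the cold posterior is at least the error of its mixture, which completes the proof of Theorem 3. □

Part of this construction works without any inputs. The idea is to give each hypothesis its own time scale, as in the Bernoulli example for MAP in [PH05, Example 15].

**Proposition 16** *The supremum of the cumulative error over i.i.d. environments with finite observation space is at least $(1-w_\mu)/(16\|w\|)$.*

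**Proof.** Choose distinct false hypotheses $\nu_1,\dots,\nu_n$ and a small $\delta>0$. Let $\mathcal X=\{0,1\}^n\cup\{\perp\}$. Under $\mu$ the $n$ bits are independent, and bit $i$ equals $1$ with probability $\delta^i$. Let $\nu_i$ be $\mu$ conditioned on bit $i$ being $0$. All other false hypotheses predict $\perp$, so the first observation refutes them.

Fix $i$, put $v_i=\log(4\|X^0\|/X^0_{\nu_i})>0$, and fix a compact interval $I_i\subset(v_i,\infty)$. Consider the times $t$ with $v=t\delta^i\in I_i$. All limits below are for $\delta\to0$ and are uniform over these times.

Let $G$ be the event that, in the first $t$ observations, bit $i$ was always $0$ and each bit $j<i$ was $1$ at least once. Then

$$\mathbf P(G)=(1-\delta^i)^t\prod_{j<i}\big(1-(1-\delta^j)^t\big)=e^{-v}+o(1).$$

On $G$, the hypotheses $\nu_j$ with $j<i$ are refuted, and $\nu_i$ has odds $(1+o(1))e^vX^0_{\nu_i}$. Each $\nu_j$ with $j>i$ has odds at most $(1-\delta^j)^{-t}X^0_{\nu_j}=(1+o(1))X^0_{\nu_j}$. The hypotheses other than $\nu_i$ therefore have total share at most

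$$(1+o(1))\frac{\|X^0\|}{e^vX^0_{\nu_i}}\le\frac14$$

in the mixture (2), once $\delta$ is small. So in round $t+1$, the learner gives probability at most $\delta^i/4$ to bit $i$ being $1$. Merging outcomes does not increase the Hellinger distance, and thus $\Delta_{t+1}^2\ge\delta^i/4$ on $G$.

Summing over these times gives expected error at least $\frac14\int_{I_i}e^{-v}dv-o(1)$. For small $\delta$, the times used for different $i$ are disjoint. Letting each $I_i$ exhaust $(v_i,\infty)$, we find that the supremum is at least $\sum_{i\le n}X^0_{\nu_i}/(16\|X^0\|)$. Finally, let the chosen hypotheses exhaust $\mathcal C\setminus\{\mu\}$. □

For a uniform prior with $n$ false hypotheses, this lower bound is at least $n/(16k)$ for top-$k$ averaging and at least $n^{1-1/\beta}/32$ for the cold posterior. For empirical Bayes with $\Sigma<\infty$, it is at least $(\Sigma-1)/16$.

### 3.3 The magnitude of the elimination potential

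It remains to evaluate $\Phi$. We start with an estimate that holds for all mask families.

**Proposition 17** $\displaystyle\ \Phi\ge\frac1{\|w\|}\max\Big\{1-w_\mu,\ \log\frac{\|w\|}{w_\mu}\Big\}.$

**Proof.** Put $W=|X^0|$ and $M=\|X^0\|$. For $v\in[0,1]$, the state $(1-v)\mathbf e_\mu+vX^0$ has false mass $v(W-1)$ and norm at most $1+v(M-1)$. By (9),

$$\Phi\ge(W-1)\int_0^1\frac{dv}{1+v(M-1)}.$$

The right side is at least $(W-1)/M$, which is the first bound. If $M>1$, it equals $\frac{W-1}{M-1}\log M\ge\frac WM\log M$, which is the second. If $M=1$, the second bound is zero. □

**Proof of Corollary 5.** Since $\rho\ge1/\kappa$, we have $\Phi\le\kappa\mathcal K$, and the upper bound follows from Theorem 2.

For the lower bound, take a strictly positive summable $y$ with $\|y\|=1$. By continuity, $\kappa$ is the supremum of $|y|$ over such vectors. Replace $y_\mu$ by $\delta$ and normalize to obtain a prior $w$. As $\delta\to0$, we have $\mathcal K\to\infty$, while $1/\|w\|$ tends to a finite limit that is at least $|y|-y_\mu\ge|y|-1$. Proposition 17 and (5) therefore give

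$$\sup_w\Phi/\mathcal K\ge\max\{\kappa-1,1\}\ge\kappa/2 .$$

Now apply Theorem 2. □

**Proof of Corollary 6.** Put $T_k=\frac1k\sum_{\nu\ne\mu}\log(1+kX^0_\nu)$. By Theorem 2, it suffices to show

$$\max\{\mathcal K,T_k\}\le\Phi\le\mathcal K+2T_k .$$

We use (9) and the identity

$$\int_1^\infty\min\Big\{x,\frac{m-1}k\Big\}\frac{dm}{m^2}=\frac1k\log(1+kx). \tag{11}$$

The state with false coordinates $\min\{X_\nu^0,(m-1)/k\}$ has norm at most $m$. Hence $\Phi\ge T_k$, and $\Phi\ge\mathcal K$ holds by (5).

Let $k\ge2$, and let $y\le X^0$ be a state with $\|y\|\le m$. Its $k-1$ largest false coordinates sum to at most $m-1$, so each remaining false coordinate is at most $(m-1)/(k-1)$. Thus

$$S(X^0,m)\le\min\{|X^0|-1,\ m-1\}+\sum_{\nu\ne\mu}\min\Big\{X^0_\nu,\frac{m-1}{k-1}\Big\}.$$

By (11), $\Phi\le\mathcal K+T_{k-1}\le\mathcal K+2T_k$.

For $k=1$, we have $S(X^0,m)=\sum_{\nu\ne\mu}\min\{X^0_\nu,m\}$. A coordinate $x$ contributes $x$ to $\Phi$ if $x\le1$, and $1+\log x$ otherwise. In both cases this is at most $2\log(1+x)$, so $\Phi\le2T_1$. □

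**Proof of Corollary 7.** Let $y^\lambda$ be the state with false coordinates $\min\{X^0_\nu,\lambda\}$. For any state $y\le X^0$ and any $\nu\ne\mu$, convexity gives

$$y_\nu^\beta-(y^\lambda_\nu)^\beta\ \ge\ \beta(y_\nu^\lambda)^{\beta-1}(y_\nu-y_\nu^\lambda)\ \ge\ \beta\lambda^{\beta-1}(y_\nu-y_\nu^\lambda).$$

The second step holds because either $y_\nu^\lambda=\lambda$, or $y_\nu\le y_\nu^\lambda<\lambda$. Summing over $\nu$ shows that $y^\lambda$ has the least $\ell^\beta$ norm among the states below $X^0$ with the same mass. Hence $b(|y^\lambda|-1)=\|y^\lambda\|$. Also $|y^\lambda|-1=\int_0^\lambda N(vw_\mu)\,dv$. Substituting this into the first integral of (9) and rescaling $\lambda$ by $w_\mu$ proves (6).

(i) Here $\Phi=\int_0^1n(1+n\lambda^\beta)^{-1/\beta}d\lambda$. The quantity $(1+n\lambda^\beta)^{1/\beta}$ lies between $\frac12(1+n^{1/\beta}\lambda)$ and $1+n^{1/\beta}\lambda$. Integration gives the claim.

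In (ii) and (iii), the range $\lambda>w_3$ contributes $O(1)$ to (6). For $\lambda\le w_3$, at least two weights exceed $\lambda$, so omitting $\mu$ changes their number by at most a factor of two. It suffices to treat small $w_\mu$.

(ii) For $\lambda\le w_3$, we have $N(\lambda)\asymp\lambda^{-1/\gamma}$ and $\sum_{\nu\ne\mu}\min\{w_\nu,\lambda\}^\beta\asymp\lambda^{\beta-1/\gamma}$. The integrand in (6) is therefore of order

$$\frac{\lambda^{-1/\gamma}}{w_\mu+\lambda^{1-1/(\beta\gamma)}}.$$

Split the integral at $\lambda_*=w_\mu^{\beta\gamma/(\beta\gamma-1)}$, where the two terms of the denominator agree. Both parts are of order $\lambda_*^{-(\beta-1)/(\beta\gamma)}=w_\mu^{-(\beta-1)/(\beta\gamma-1)}$.

(iii) For $\lambda\le w_3$, we have $N(\lambda)\asymp\log\lambda^{-1}$ and $\sum_{\nu\ne\mu}\min\{w_\nu,\lambda\}^\beta\asymp\lambda^\beta\log\lambda^{-1}$. On $[w_\mu,w_3]$ the integrand is of order $\lambda^{-1}(\log\lambda^{-1})^{1-1/\beta}$, and its integral is of order $\mathcal K^{2-1/\beta}$. The range $\lambda<w_\mu$ contributes at most $w_\mu^{-1}\int_0^{w_\mu}N(\lambda)\,d\lambda=O(\mathcal K)$. □

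**Proof of Corollary 8.** (i) Every mask satisfies $\langle a,w\rangle=\sum_\nu\pi_\nu/\Sigma=1/\Sigma$. So $\|w\|=1/\Sigma$ and $w_\mu=\bar\pi_\mu/\Sigma$. The claims follow from Theorem 2 and Proposition 17.

(ii) Enumerate the false hypotheses as $\nu_1,\nu_2,\dots$, and let $z_t=t$. In round $2i-1$, let $\mu$ give the outcome $1$ probability $\bar\pi_{\nu_i}/8$. In round $2i$, let $\mu$ give the outcome $0$ probability one. The hypothesis $\nu_i$ predicts $1$ with certainty in these two rounds and agrees with $\mu$ in all others.

Suppose that $x_{2i-1}=1$. Before round $2i$, the likelihood ratio of $\nu_i$ to $\mu$ is $8/\bar\pi_{\nu_i}$, and all other likelihood ratios are $0$ or $1$. Relative to the likelihood of $\mu$, the supremum of the marginal likelihoods is therefore between $8$ and $9$. The learner's prior attains at least $4$, and the hypotheses other than $\nu_i$ contribute at most $1$ to this value. Hence round $2i$ is a blunder.

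The events $\{x_{2i-1}=1\}$ are independent, and their probabilities sum to $(\Sigma-\bar\pi_\mu)/8=\infty$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. □
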